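# Comparing Parallel Channels for Binary Linear Codes: An Ordering Theorem for Unimodal Channels and Applications to Attainable Regions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies when one set of parallel channels is better than another for every binary linear block code under maximum-likelihood (ML) decoding. We consider a class of symmetric channels, called unimodal, which contains the erasure channel and every set of parallel binary-input Gaussian channels under a random channel mapper. A single-letter condition is shown to be necessary and sufficient for one unimodal channel to replace another without increasing the block error probability, in any position of any linear code whose other positions also see unimodal channels. In particular, the error probability over Gaussian channels is convex in each of their Bhattacharyya constants. For two equiprobable Gaussian channels, every attainable region which contains one channel point contains a second point if and only if the second has at least the capacity and the cutoff rate of the first. For any number of Gaussian channels, the attainable region lies between the level surfaces of capacity and of cutoff rate which pass through the single-channel threshold of the codes. Neither bound can be improved in terms of this threshold alone. The outer bound also holds for the density evolution of repeat-accumulate codes and their variations.**

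## I. INTRODUCTION

In multi-carrier systems, retransmission schemes and punctured transmission, different bits of one codeword pass through channels of different quality. The noise threshold of a sequence of codes is then replaced by an attainable region in the space of the channel parameters.

Liu et al. [11] obtained inner bounds on this region under ML decoding by assigning the bits to the channels at random. Sason and Goldenberg [15] tightened these bounds with optimized Gallager-type bounds, and plotted them for two equiprobable Gaussian channels next to the curves of capacity and cutoff rate. Such bounds need the distance spectrum, and they do not show that any point is non-attainable. In system design, the parallel channels are instead replaced by one Gaussian channel with an *effective* signal-to-noise ratio (SNR). This SNR is found by averaging mutual informations or exponentials of the SNRs, and is calibrated by simulation [3].

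Both approaches lead to the same question: what does the performance of a linear code at one channel point imply about its performance at another? Degradation and the more-capable order [10], [6] give answers which hold for all codes, but linear codes obey stronger relations. Hązła et al. [8] deduced reliability on symmetric channels from reliability on the binary erasure channel (BEC). Recently, Hassani et al. [7] proved the sharp form of this statement: among symmetric channels with a given Bhattacharyya constant, the BEC is the worst for every linear code. One of the two channels in these results must be a BEC, and comparing two Gaussian points by way of a BEC incurs a loss even when the points coincide.

In this paper we compare any two channels of a class, called unimodal, which contains all parallel Gaussian channels under a random mapper. Theorem 1 determines exactly when one unimodal channel can replace another in every linear code used over unimodal channels. Theorem 2 shows that, under a single-crossing condition, the asymptotic comparison is decided by capacity and cutoff rate alone. This condition always holds for two equiprobable Gaussian channels. Theorem 3 gives inner and outer bounds on the attainable region of arbitrary linear codes over any number of Gaussian channels. It shows that the two uncalibrated effective-SNR rules are the exact extremes of what a linear code can do.

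The main step combines the reflection symmetry of a linear code with Prékopa's theorem on log-concave functions [13], in the spirit of Anderson's inequality [1]. Convexity of error rates in a common SNR was studied in [12], and their log-concavity for certain constellations in [4]. The convexity proved here holds in each channel separately, at all SNRs and block lengths, and it fails for nonlinear codes.

Section II sets out the model and notation. Section III presents the comparison theorems, Section IV treats attainable regions, and Section V gives applications to accumulate-based codes. The theorems are proved in the appendices.

## II. PRELIMINARIES

### A. System Model

Bits are written as $\pm1$, so a binary linear code $\mathcal C\subseteq\{\pm1\}^n$ is a group under the componentwise product $x\circ x'$. A uniformly chosen codeword $X$ is sent over independent memoryless binary-input output-symmetric (MBIOS) channels $W_1,\dots,W_n$, and $Y$ is received. We denote the ML block error probability by $P_{\rm e}(\mathcal C;W_1,\dots,W_n)$, and the equivocation $H(X|Y)$, in nats, by $H(\mathcal C;W_1,\dots,W_n)$. When all the channels equal $W$, we write $P_{\rm e}(\mathcal C;W)$ and $H(\mathcal C;W)$. Sums over channel outputs stand for integrals where appropriate.

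The random mapper of [11] assigns each bit independently to the $j$-th of $J$ channels with probability $\alpha_j>0$. The receiver knows the assignment, and performance is averaged over it. This is the same as using a single MBIOS channel, the *mixture* of the $J$ channels, whose output includes the label $j$.

We write $C(W)$ for the capacity in bits and $\gamma(W)$ for the Bhattacharyya constant. The cutoff rate is $R_0(W)=1-\log_2(1+\gamma(W))$. The channel $W*V$ sends one bit independently through both $W$ and $V$, and $W^{*k}$ is the $k$-fold repetition of $W$.

### B. Unimodal Channels

For an MBIOS channel with transition probabilities $p(y|\pm)$, let $L(y)=\ln\frac{p(y|+)}{p(y|-)}$. Define the *tilted measure* on $\mathbb R$ by

$$m_W(A)\triangleq\sum_{y:\,L(y)\in A}\sqrt{p(y|+)\,p(y|-)} .$$

It is even, and its total mass is $\gamma(W)$. Given the input $x$, the sufficient statistic $L$ has law $e^{xl/2}m_W(dl)$ on $\mathbb R$, with the remaining mass at $x\cdot\infty$. Hence $P_{\rm e}$ and $H$ depend on a channel only through its tilted measure. Mixing channels averages these measures, and $m_{W*V}=m_W*m_V$.

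We call $W$ *unimodal* if $m_W$ is the sum of a (possibly zero) atom at the origin and a density which is non-increasing in $|l|$.

- The binary-input Gaussian channel $G_\nu$, with $\nu=E_s/N_0$, is unimodal. Its tilted measure is $e^{-\nu}$ times the normal law $\mathcal N(0,8\nu)$. The channel $G_0$ is useless and $G_\infty$ is perfect.
- Mixtures of unimodal channels are unimodal. This covers parallel Gaussian channels, the BEC, and fully interleaved fading known at the receiver.
- For $T>0$, let $U_T$ be the channel whose tilted measure has the constant density $1/(4\sinh(T/2))$ on $[-T,T]$, and let $U_0=G_0$. Slicing a density horizontally shows that every unimodal channel is a mixture of the channels $U_T$ and the perfect channel.

### C. Risk Curves

The *risk curve* of $W$ is the even function

$$b_W(t)\triangleq\sum_y\min\{e^{-t/2}p(y|+),\,e^{t/2}p(y|-)\}=\int e^{-|t-l|/2}\,m_W(dl).\tag{1}$$

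The uncoded error probability is $b_W(0)/2$, and

$$\int_0^\infty b_W(t)\,dt=2\gamma(W),\qquad \int_0^\infty\frac{b_W(t)\,dt}{2\cosh(t/2)}=(1-C(W))\ln2 .\tag{2}$$

The first identity is immediate from (1). The second is the case $\beta=1$, $u=v=\frac12$ of (9) in Appendix A.

Comparing Fourier transforms gives $e^{-|t|/2}=4\int_0^\infty m_{G_s}(t)\,ds$, where $m_{G_s}(t)$ is the density of the tilted measure. Since $G_s*G_\nu=G_{s+\nu}$, a mixture of Gaussian channels whose SNR has distribution function $F_W$ satisfies

$$b_W(t)=\int_0^\infty F_W(s)\,e^{-s-t^2/(16s)}\,\frac{ds}{\sqrt{\pi s}} .\tag{3}$$

Two functions on $(0,\infty)$ *cross at most once* if, for some $t_0\in[0,\infty]$, their difference is non-negative on one side of $t_0$ and non-positive on the other.

*Lemma 1:* Let $V$ and $W$ be mixtures of Gaussian channels, and let $0<s_0<\infty$. If $F_W\ge F_V$ on $(0,s_0)$ and $F_W\le F_V$ on $(s_0,\infty)$, then $e^{t^2/(16s_0)}(b_W(t)-b_V(t))$ is non-increasing for $t\ge0$. Consequently, if two SNR distribution functions cross at most once, so do the risk curves.

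*Proof:* In (3), the factor $\exp\{\frac{t^2}{16}(\frac1{s_0}-\frac1s)\}$ decreases with $t$ for $s<s_0$ and increases with $t$ for $s>s_0$. This gives the first claim. If $F_W-F_V$ has a constant sign, then so does $b_W-b_V$. ∎

## III. COMPARISON OF PARALLEL CHANNELS UNDER ML DECODING

### A. Comparison at Finite Block Length

We say that $W$ *dominates* $V$, and write $W\succeq V$, if

$$\int_0^T b_W(t)\,dt\le\int_0^T b_V(t)\,dt\qquad\text{for all }T>0.\tag{4}$$

This is Birnbaum's comparison of peakedness [2], applied to risk curves. Degradation corresponds to the stronger, pointwise inequality $b_W\le b_V$.

*Theorem 1 [Ordering of Unimodal Channels for Linear Codes]:*

- Let $V_i$ and $W_i$ be unimodal channels with $W_i\succeq V_i$ for $i=1,\dots,n$. Then every binary linear code $\mathcal C$ of length $n$ satisfies
$$P_{\rm e}(\mathcal C;W_1,\dots,W_n)\le P_{\rm e}(\mathcal C;V_1,\dots,V_n),$$
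$$H(\mathcal C;W_1,\dots,W_n)\le H(\mathcal C;V_1,\dots,V_n).$$
- Conversely, if $W$ does not dominate $V$, there are a linear code $\mathcal C$ of length two and a unimodal channel $U$ such that $P_{\rm e}(\mathcal C;W,U)>P_{\rm e}(\mathcal C;V,U)$.

*Proof:* See Appendix A.

*Corollary 1 [Convexity and Effective SNR]:* Let a binary linear code $\mathcal C$ be sent over independent Gaussian channels.

- Both $P_{\rm e}$ and $H$ are convex in the Bhattacharyya constant of each channel when the other channels are held fixed.
- Let $W$ be the mixture of $G_{\nu_1},\dots,G_{\nu_J}$ with weights $\alpha_j$. Define $\nu_\gamma$ and $\nu_{\rm b}$ by
$$e^{-\nu_\gamma}=\sum_j\alpha_je^{-\nu_j},\qquad \operatorname{erfc}\sqrt{\nu_{\rm b}}=\sum_j\alpha_j\operatorname{erfc}\sqrt{\nu_j}.$$
Then
$$P_{\rm e}(\mathcal C;G_{\nu_\gamma})\le P_{\rm e}(\mathcal C;W)\le P_{\rm e}(\mathcal C;G_{\nu_{\rm b}}).\tag{5}$$

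*Proof:* Integrating (3) over $t$ and substituting $z=e^{-s}$ gives

$$\int_0^Tb_{G_\nu}(t)\,dt=2\int_0^{e^{-\nu}}\operatorname{erf}\Big(\frac{T}{4\sqrt{-\ln z}}\Big)\,dz .$$

The integrand increases with $z$, so the integral is convex in $e^{-\nu}$. By Jensen's inequality, $G_{\nu_\gamma}\succeq W$. Theorem 1 applied in one position gives the convexity, and applied in all positions it gives the left side of (5).

For the right side, we may assume $0<\nu_{\rm b}<\infty$. Apply Lemma 1 with $V=G_{\nu_{\rm b}}$ and $s_0=\nu_{\rm b}$. Since $b_W(0)=b_V(0)$, we get $b_W\le b_V$, and hence $W\succeq V$. ∎

*Discussion.* By (1), every channel dominates the BEC with the same Bhattacharyya constant. For unimodal channels, the block-error and equivocation inequalities of [7] are therefore the case of Theorem 1 in which every $V_i$ is a BEC. The result of [7] also covers channels which are not unimodal. Its proof rescales all log-likelihood ratios together, because a single position may contribute with either sign. Under unimodality each position has the correct sign, and this is what permits an arbitrary unimodal reference channel.

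Neither hypothesis of Theorem 1 can be dropped.

- *Linearity.* Take the code formed by the $n$ words of Hamming weight one, and fix $0<\nu<\infty$. Its error probability is at most $e^{-\nu}$ on the BEC with erasure probability $e^{-\nu}$. On $G_\nu$ it tends to one as $n\to\infty$.
- *Unimodality.* The binary symmetric channel (BSC) dominates every channel with the same constant $\gamma$ (see the note after (16)). The repetition code of length two has error probability at least $\gamma^2/4$ on the BSC. On the Gaussian channel with $e^{-\nu}=\gamma$, it has error probability $\frac12\operatorname{erfc}\sqrt{2\nu}=o(\gamma^2)$ as $\gamma\to0$.

### B. Comparison by Capacity and Cutoff Rate

The *error exponent* of a sequence of codes or ensembles of growing length $n$ is $\liminf(-\frac1n\ln P_{\rm e})$. The sequence is *reliable* if $P_{\rm e}\to0$. For ensembles, $P_{\rm e}$ denotes the ensemble average.

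*Theorem 2 [Capacity and Cutoff Rate Determine the Order]:* Let $V$ and $W$ be unimodal channels whose risk curves cross at most once. The following statements are equivalent:

1) $C(W)\ge C(V)$ and $R_0(W)\ge R_0(V)$.
2) $H(\mathcal C;W)\le H(\mathcal C;V)$ for every binary linear code $\mathcal C$.
3) Every sequence of binary linear codes (or ensembles) has an error exponent on $W$ at least as large as on $V$.
4) Every sequence of binary linear codes (or ensembles) which is reliable on $V$ is reliable on $W*G_\varepsilon$ for every $\varepsilon>0$.

*Proof:* See Appendix B.

*Discussion.* For parallel Gaussian channels, passing to $W*G_\varepsilon$ raises every SNR by $\varepsilon$. By Lemma 1, the crossing hypothesis holds for two Gaussian mixtures whenever one of them is a single Gaussian channel or a BEC.

It also holds for any two equiprobable pairs of SNRs, $\nu_1\le\nu_2$ and $\nu_1'\le\nu_2'$. Either the pairs are ordered componentwise, and the distribution functions do not cross, or the intervals $[\nu_1,\nu_2]$ and $[\nu_1',\nu_2']$ are nested, and they cross once.

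Some crossing hypothesis is needed. By (2) and Parseval's identity,

$$h(\nu)\triangleq1-C(G_\nu)=\int e^{-\nu(1+4\omega^2)}w(\omega)\,d\omega,$$

where $w(\omega)$ is a positive multiple of $1/((1+4\omega^2)\cosh\pi\omega)$. The matrix $[h(\nu_j+\nu_k)]$ is thus positive definite for distinct finite SNRs. It follows that the equivocation of the length-two repetition code, which is proportional to $\sum_{j,k}\alpha_j\alpha_kh(\nu_j+\nu_k)$, is strictly convex in $\alpha$. For $J=4$ there is a segment of weight vectors on which $C$ and $R_0$ are constant, and the equivocation is not constant on it.

For unimodal channels with several crossings, statement 1 remains necessary for statements 2–4, and (4) remains sufficient. We do not determine the exact asymptotic order in that case.

## IV. INNER AND OUTER BOUNDS ON ATTAINABLE CHANNEL REGIONS

Fix $J$ and the weights $\alpha_j$. For $\underline\nu\in[0,\infty)^J$, let $W_{\underline\nu}$ be the corresponding mixture of Gaussian channels. Following [11], [15], the *attainable region* $\mathcal A$ of a sequence of codes or ensembles is the closure of the set of points $\underline\nu$ at which it is reliable. Its *threshold* $\nu^*$ is the infimum of the SNRs $\nu$ for which it is reliable on the single channel $G_\nu$.

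*Theorem 3 [Attainable Regions for Parallel Gaussian Channels]:* Consider sequences of binary linear codes (or ensembles), sent over $J$ parallel binary-input Gaussian channels with a random mapper and ML decoded.

- If the threshold satisfies $0<\nu^*<\infty$, then
$$\Big\{\underline\nu:\sum_{j}\alpha_jC(G_{\nu_j})\ge C(G_{\nu^*})\Big\}\ \subseteq\ \mathcal A\ \subseteq\ \Big\{\underline\nu:\sum_j\alpha_je^{-\nu_j}\le e^{-\nu^*}\Big\}.\tag{6}$$
- Both bounds are sharp for every such $\nu^*$. Among sequences of ensembles with positive rate and threshold $\nu^*$, one has the left-hand set as its region, and the union of all their regions has the right-hand set as its closure.
- Let $J=2$ and $\alpha_1=\alpha_2=\frac12$. Every attainable region which contains $\underline\nu$ also contains $\underline\nu'$ if and only if
$$C(W_{\underline\nu'})\ge C(W_{\underline\nu})\quad\text{and}\quad R_0(W_{\underline\nu'})\ge R_0(W_{\underline\nu}).\tag{7}$$

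*Proof:* See Appendix C.

*Discussion.* Theorem 3 places no condition on the distance spectrum, the minimum distance, or the speed at which $P_{\rm e}$ vanishes. The two surfaces in (6) touch at the point $(\nu^*,\dots,\nu^*)$.

The inner bound rests on a comparison of the more-capable type, while the outer bound depends on linearity. Passing from $W_{\underline\nu}$ to a BEC and then to a Gaussian channel, by the equivocation bounds of [7], would put $1-C(W_{\underline\nu})$ in place of $\gamma(W_{\underline\nu})$ in the outer bound. That bound is weaker, and its boundary does not pass through the threshold point.

## V. APPLICATIONS TO ACCUMULATE-BASED CODES

### A. Attainable Regions under ML Decoding

By (6), any upper bound on the single-channel threshold yields an inner bound on $\mathcal A$ for all $J$ and all weights. Likewise, any lower bound on the threshold yields an outer bound. In particular, a sequence of linear codes which achieves capacity on the binary-input Gaussian channel attains the whole capacity region of every set of parallel Gaussian channels under a random mapper.

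As an example, [15] reports numerically that a rate one-third ensemble of systematic and punctured accumulate-repeat-accumulate codes is within 0.05 dB of capacity on two equiprobable Gaussian channels. We use this figure only at equal SNRs. Since $C(G_\nu)$ is concave in $\nu$ and vanishes at zero, it gives

$$C(G_{\nu^*})\le 10^{0.005}/3<0.338 .$$

Subject to that numerical value, the ensemble is reliable on every set of parallel Gaussian channels whose capacity under the random mapper is at least 0.338 bits per channel use. Random puncturing is included by taking one SNR equal to zero.

### B. Iterative Decoding

Let $W\boxplus V$ denote the check-node combination of two channels, whose log-likelihood ratio satisfies $\tanh(L/2)=\tanh(L_W/2)\tanh(L_V/2)$. Consider a bounded-degree, locally cycle-free ensemble, such as a low-density parity-check, repeat-accumulate or accumulate-repeat-accumulate ensemble. After a fixed number of sum-product iterations with the flooding schedule, density evolution describes the channel seen by a bit through finitely many operations $*$, $\boxplus$ and mixing [14].

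*Theorem 4 [Ordering under Density Evolution]:* The operations $*$, $\boxplus$ and mixing preserve unimodality. On unimodal channels they also preserve the order $\succeq$ in each argument. Consequently, over parallel Gaussian channels with a random mapper, the bit error probability given by density evolution is, at every iteration, at least its value on $G_{\nu_\gamma}$.

*Proof:* See Appendix D.

*Discussion.* The outer bound in (6) therefore holds for the region where density evolution converges to zero error, with $\nu^*$ replaced by the iterative threshold. The classical Bhattacharyya bound for iterative decoding [9] compares a channel only with the BEC.

## APPENDIX A: PROOF OF THEOREM 1

*An integral identity.* For $\beta\ge1$ and $u,v>0$, define

$$\sigma_\beta(t)\triangleq\big(2\cosh(\beta t/2)\big)^{\frac1\beta-2},\qquad \eta_\beta(u,v)\triangleq\int_{\mathbb R}\min\{ue^{-t/2},ve^{t/2}\}\,\sigma_\beta(t)\,dt .$$

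Split the integral at $t=\ln(u/v)$, and use $e^{-t/2}\sigma_\beta(t)=e^{-\beta t}(1+e^{-\beta t})^{1/\beta-2}$ and its mirror image. This gives

$$\eta_1(u,v)=u\ln\frac{u+v}u+v\ln\frac{u+v}v,\qquad \eta_\beta(u,v)=\frac{u+v-(u^\beta+v^\beta)^{1/\beta}}{\beta-1}\quad(\beta>1).\tag{8}$$

Set $\eta_\beta(u,v)=0$ when $uv=0$. By (1), every MBIOS channel $W$ satisfies

$$\sum_y\eta_\beta\big(u\,p(y|+),\,v\,p(y|-)\big)=\sqrt{uv}\int_{\mathbb R} b_W(t)\,\sigma_\beta\Big(t+\ln\frac uv\Big)\,dt .\tag{9}$$

*Reduction.* We replace the channels one at a time. It thus suffices to replace $V$ by $W\succeq V$ in a single position $i$, with arbitrary unimodal channels in the other positions.

By conditioning on the mixture labels of Section II-B, we may assume that every other channel is either perfect or equal to some $U_{T_j}$. Given the bits in the perfect positions, $X$ is uniform on a coset of a shortened code. By channel symmetry, this coset has the same $P_{\rm e}$ and $H$ as the shortened code, which is linear. We may therefore assume that none of the other channels is perfect.

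The log-likelihood ratios $l=(l_j)_{j\ne i}$ now range over the box $Q=\prod_{j\ne i}[-T_j,T_j]$. Let $dl$ be Lebesgue measure in the coordinates with $T_j>0$, and let $\langle x,l\rangle=\sum_{j\ne i}x_jl_j$. The joint density of $(X,l)$ is $\kappa\,e^{\langle x,l\rangle/2}$ for a constant $\kappa>0$.

Let $\mathcal C_\pm=\{x\in\mathcal C:x_i=\pm1\}$. We assume that $\mathcal C_-$ is non-empty, since otherwise channel $i$ is irrelevant. For $\beta\ge1$, put

$$S_\pm(l)\triangleq\sum_{x\in\mathcal C_\pm}e^{\beta\langle x,l\rangle/2},\qquad \varphi_\beta(t)\triangleq\int_Q\frac{S_+S_-}{\big(S_+e^{\beta t/2}+S_-e^{-\beta t/2}\big)^{2-1/\beta}}\,dl .\tag{10}$$

*Lemma 2:* The function $\varphi_\beta$ is even, and it is non-increasing on $[0,\infty)$.

*Proof:* The sum in the denominator of (10) is

$$D(t,l)=\sum_{c\in\mathcal C}e^{\beta(c_it+\langle c,l\rangle)/2},$$

which is log-convex in $(t,l)$. Expanding $S_+S_-$ writes $\varphi_\beta$ as the sum, over $x\in\mathcal C_+$ and $x'\in\mathcal C_-$, of

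$$f_{x,x'}(t)=\int_Qe^{\beta\langle x+x',l\rangle/2}\,D(t,l)^{\frac1\beta-2}\,dl ,$$

where $x+x'$ is the sum of real vectors. The integrand is log-concave on the convex set $\mathbb R\times Q$. Prékopa's theorem [13] states that every marginal of a log-concave function is log-concave. Hence $f_{x,x'}$ is log-concave.

Let $d=x\circ x'$, so that $d\in\mathcal C$ and $d_i=-1$. The map $l\mapsto d\circ l$ preserves $Q$ and $dl$. It also preserves $\langle x+x',l\rangle$, because $x_j+x_j'=0$ wherever $d_j=-1$. Since $c\mapsto c\circ d$ permutes $\mathcal C$, we have $D(-t,d\circ l)=D(t,l)$. Hence $f_{x,x'}$ is even.

An even log-concave function is non-increasing on $[0,\infty)$, and summing over the pairs proves the lemma. ∎

A bounded, non-negative, non-increasing function on $[0,\infty)$ is almost everywhere a positive mixture of indicators of intervals $[0,T]$. Lemma 2 and (4) therefore give

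$$\int_{\mathbb R}(b_W-b_V)\,\varphi_\beta\,dt\le0\qquad\text{for all }\beta\ge1.\tag{11}$$

To interpret this inequality, rewrite (10) as

$$\varphi_\beta(t)=\int_Q(S_+S_-)^{\frac1{2\beta}}\,\sigma_\beta\Big(t+\frac1\beta\ln\frac{S_+}{S_-}\Big)\,dl .\tag{12}$$

*Equivocation.* We have $H(X|Y)=H(X|X_i,l)+H(X_i|Y)$, and the first term does not depend on channel $i$. By (8), (9) and (12) with $\beta=1$, the second term equals $\kappa\int b_W\varphi_1\,dt$ when channel $i$ is $W$. So (11) proves the inequality for $H$.

*Block error probability.* Let $M_\pm(l)=\max_{x\in\mathcal C_\pm}e^{\langle x,l\rangle/2}$. When channel $i$ is $W$,

$$1-P_{\rm e}=\kappa\int_Q\sum_y\max\{M_+p(y|+),\,M_-p(y|-)\}\,dl .$$

Using $\max\{a,b\}=a+b-\min\{a,b\}$ and (1), we obtain

$$P_{\rm e}=1-\kappa\int_Q(M_++M_-)\,dl+\kappa\int_Q\sqrt{M_+M_-}\;b_W\Big(\ln\frac{M_-}{M_+}\Big)\,dl .\tag{13}$$

Only the last term depends on $W$. As $\beta\to\infty$, we have $S_\pm^{1/\beta}\to M_\pm$ uniformly on $Q$. Also, $\beta\sigma_\beta(t)\,dt$ converges weakly to the unit mass at zero, because $\int(2\cosh(u/2))^{-2}du=1$.

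Since $b_W$ is bounded and uniformly continuous, (12) shows that the last integral in (13) equals $\lim_{\beta\to\infty}\beta\int b_W\varphi_\beta\,dt$. So (11) proves the inequality for $P_{\rm e}$.

*Converse.* For the repetition code of length two,

$$P_{\rm e}(\mathcal C;W,U_T)=\frac12\int b_W\,dm_{U_T}=\frac1{4\sinh(T/2)}\int_0^Tb_W(t)\,dt .$$

It suffices to choose a value of $T$ at which (4) fails. ∎

## APPENDIX B: PROOF OF THEOREM 2

*Statement 1 implies statements 2 and 4.* Let $\Delta=b_W-b_V$. By (2), statement 1 says that

$$\int_0^\infty\Delta\,dt\le0\qquad\text{and}\qquad\int_0^\infty\Delta\,\sigma_1\,dt\le0 .$$

*Case (a): $\Delta\le0$ on $(0,t_0)$ and $\Delta\ge0$ on $(t_0,\infty)$, for some $t_0\in[0,\infty]$.* The integral $\int_0^T\Delta$ is non-positive for $T\le t_0$. For $T\ge t_0$ it is at most $\int_0^\infty\Delta\le0$. Thus $W\succeq V$, and Theorem 1 gives both statements. This case includes every $\Delta$ of constant sign.

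*Case (b): $\Delta\ge0$ on $(0,t_0)$ and $\Delta\le0$ on $(t_0,\infty)$, where $0<t_0<\infty$ and $\Delta$ is positive somewhere.* Here linearity is not needed. We follow the one-position-at-a-time argument for the more-capable order [10] and its Rényi form, as used in [7, Section 2.3].

For real $\lambda$, put $a=\beta\lambda/2$ and $\tau=\tanh(\beta t/2)$. Then

$$\rho(t)\triangleq\frac{\sigma_\beta(t+\lambda)+\sigma_\beta(t-\lambda)}{\sigma_\beta(t)}=\sum_{\pm}(\cosh a\pm\tau\sinh a)^{\frac1\beta-2}.$$

This is an even convex function of $\tau$, so it is non-decreasing in $t\ge0$. Every bounded even function $\tilde\Delta$ with the sign pattern of Case (b) therefore satisfies

$$\int_{\mathbb R}\tilde\Delta(t)\,\sigma_\beta(t+\lambda)\,dt=\int_0^\infty\tilde\Delta\,\sigma_\beta\,\rho\,dt\le\rho(t_0)\int_0^\infty\tilde\Delta\,\sigma_\beta\,dt .\tag{14}$$

Take $\tilde\Delta=\Delta$ and $\beta=1$. By (9) and (14), replacing $V$ by $W$ in position $i$ does not increase $H(X_i|Y)$, whatever the other channels are. It leaves $H(X|X_i,Y)$ unchanged. Replacing all positions in turn gives statement 2.

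For statement 4, let $W'=W*G_\varepsilon$ and

$$g\triangleq b_W-b_{W'}=m_W*(b_{G_0}-b_{G_\varepsilon}).$$

Since $\Delta$ is positive somewhere, $m_W\ne0$. By (3), $g$ is then positive everywhere. The function $\tilde\Delta=\Delta-\min\{g,\max(\Delta,0)\}$ has the sign pattern of Case (b), and it satisfies

$$b_{W'}-b_V\le\tilde\Delta,\qquad\int_0^\infty\tilde\Delta\,\sigma_1\,dt<0 .$$

By dominated convergence, $\int_0^\infty\tilde\Delta\,\sigma_\beta\,dt<0$ for some $\beta>1$. For this $\beta$, (14) shows that (9) is no larger for $W'$ than for $V$, for all $u$ and $v$.

Now consider

$$A_\beta\triangleq\sum_y\Big(\sum_{x\in\mathcal C}\Pr(x,y)^\beta\Big)^{1/\beta}.$$

Fix all outputs except the $i$-th. Let $u$ and $v$ be the $\ell_\beta$ norms, over $\mathcal C_+$ and $\mathcal C_-$, of the joint probabilities of $x$ and these outputs. By (8), the sum over the $i$-th output is $u+v$ minus $\beta-1$ times the left side of (9). Replacing the positions in turn gives $A_\beta(\mathcal C;W')\ge A_\beta(\mathcal C;V)$.

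Every probability vector $\pi$ satisfies $\max\pi\le\|\pi\|_\beta\le(\max\pi)^{1-1/\beta}$. Applying this to the posterior and using Jensen's inequality gives

$$1-P_{\rm e}\le A_\beta\le(1-P_{\rm e})^{1-1/\beta}.$$

With $K=\beta/(\beta-1)$, it follows that

$$P_{\rm e}(\mathcal C;W')\le1-\big(1-P_{\rm e}(\mathcal C;V)\big)^K\le K\,P_{\rm e}(\mathcal C;V).$$

Since $K$ does not depend on the code, statement 4 holds for codes and for ensembles.

*Statement 2 implies statement 3.* The entropy of $\pi$ is at least $1-\max\pi$. Together with Fano's inequality, this gives

$$P_{\rm e}\le H\le P_{\rm e}\,(1-\ln P_{\rm e}+n\ln2).$$

By concavity, the same bounds hold for ensemble averages. Hence $P_{\rm e}$ and $H$ have the same exponent.

*Each of statements 3 and 4 implies statement 1.* We use two known facts.

- Every MBIOS channel satisfies (see, e.g., [7, Proposition 2])
$$\lim_{k\to\infty}\big(1-C(W^{*k})\big)^{1/k}=\gamma(W).\tag{15}$$
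- Random linear codes of rate $R$ have exponentially small average error probability on every MBIOS channel of capacity above $R$. Their error probability is bounded away from zero when the capacity is below $R$ [5, Chapters 4–7].

Suppose that statement 1 fails. We have $\gamma(W*G_\varepsilon)=e^{-\varepsilon}\gamma(W)$ and $C(W*G_\varepsilon)\le C(W)+C(G_\varepsilon)$, so it also fails for $W'=W*G_\varepsilon$ when $\varepsilon$ is small. Then $C(W'^{*k})<C(V^{*k})$, either for $k=1$ or, by (15), for all large $k$.

Take random linear codes whose rate lies strictly between these two capacities, and repeat each code bit $k$ times. This sequence has a positive exponent on $V$. Its error probability is bounded away from zero on $W'$, and hence also on $W$. So statements 3 and 4 both fail. ∎

## APPENDIX C: PROOF OF THEOREM 3

Write $\underline\nu+\varepsilon$ for the point obtained by adding $\varepsilon$ to every SNR. By degradation, $\underline\nu\in\mathcal A$ if and only if the sequence is reliable at $\underline\nu+\varepsilon$ for every $\varepsilon>0$.

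*Outer bound.* Let $\underline\nu\in\mathcal A$, and define $\nu_\gamma$ as in Corollary 1. Applying (5) at $\underline\nu+\varepsilon$ shows that the sequence is reliable on $G_{\nu_\gamma+\varepsilon}$ for every $\varepsilon>0$. Hence $\nu_\gamma\ge\nu^*$.

*Inner bound.* Let $\underline\nu$ belong to the left-hand set in (6), and let $W=W_{\underline\nu+\varepsilon}$. For some $\delta>0$, the channel $V=G_{\nu^*+\delta}$ satisfies $C(W)\ge C(V)$, and the sequence is reliable on $V$.

The Gaussian channel with constant $\gamma(W)$ dominates $W$. By Theorem 1 for one uncoded bit, its capacity is at least $C(W)\ge C(V)$. Therefore $\gamma(W)\le\gamma(V)$. Theorem 2 now gives reliability at $\underline\nu+2\varepsilon$, and $\varepsilon$ was arbitrary.

*Sharpness.* For $k\ge1$, take random linear codes of rate $C(G_{k\nu^*})$ and repeat each code bit $k$ times. The outer code sees the channel $W_{\underline\nu}^{*k}$. The threshold is therefore $\nu^*$, and the attainable region is

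$$\mathcal A_k=\{\underline\nu:\ C(W_{\underline\nu}^{*k})\ge C(G_{\nu^*}^{*k})\}.$$

The region $\mathcal A_1$ is the left-hand set in (6). By (15), every point with $\gamma(W_{\underline\nu})<e^{-\nu^*}$ lies in $\mathcal A_k$ for all large $k$. The closure of the set of these points is the right-hand set in (6).

*Two equiprobable channels.* As noted in Section III-B, Theorem 2 applies to any two points. Assume (7), and let $\underline\nu\in\mathcal A$ and $\varepsilon>0$. Both capacity and cutoff rate are strictly larger at $\underline\nu'+\varepsilon$ than at $\underline\nu$, and hence larger than at $\underline\nu+\delta$ for some $\delta>0$. The sequence is reliable at $\underline\nu+\delta$, so Theorem 2 makes it reliable at $\underline\nu'+2\varepsilon$. Thus $\underline\nu'\in\mathcal A$.

If (7) fails, Theorem 2 provides a sequence which is reliable at $\underline\nu$ but not at $\underline\nu'+\varepsilon$ for some $\varepsilon>0$. Its region contains $\underline\nu$ and not $\underline\nu'$. ∎

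## APPENDIX D: PROOF OF THEOREM 4

Both claims are immediate for mixing.

*Variable nodes.* The convolution of two uniform laws on centered intervals has an even trapezoidal density. Hence $*$ preserves unimodality. For a unimodal channel $U$,

$$\int_{-T}^Tb_{W*U}\,dt=\int_{\mathbb R} b_W\cdot\big(m_U*\mathbf 1_{[-T,T]}\big)\,dt .$$

The second factor is bounded, even and non-increasing in $|t|$. As in (11), $W\succeq V$ implies $W*U\succeq V*U$.

*Check nodes preserve the order.* Let $\theta=\tanh(|L|/2)$ and $r(\theta)=\theta/\sqrt{1-\theta^2}=\sinh(|L|/2)$. Integrating (1) gives

$$\int_0^Tb_W\,dt=\mathbb E_W[\psi_T(\theta)],\qquad\psi_T(\theta)\triangleq2\int_\theta^1\min\{r(u),\sinh(T/2)\}\,du .\tag{16}$$

Explicitly, $\psi_T(\theta)$ equals $2(\sqrt{1-\theta^2}-e^{-T/2})$ for $|L|\le T$, and $2(1-\theta)\sinh(T/2)$ otherwise. Note that $\psi_T$ is convex in $z=\sqrt{1-\theta^2}$ and that $\mathbb E_W[z]=\gamma(W)$. This proves the claim about the BSC in Section III-A.

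A check node multiplies $\theta$ by an independent factor $a\in[0,1]$. For fixed $a$, writing $r=r(\theta)$,

$$-\frac{d}{d\theta}\psi_T(a\theta)=2a\min\Big\{\frac{ar}{\sqrt{1+(1-a^2)r^2}},\ \sinh\frac T2\Big\}.$$

As a function of $r$, the right side is bounded, concave and non-decreasing, and it vanishes at zero with finite slope. It is therefore a positive mixture of the functions $\min\{r,R\}$, $0<R<\infty$. So $\psi_T(a\theta)$ is a constant plus a positive mixture of the functions $\psi_{T'}(\theta)$. Averaging over $a$ shows that $W\succeq V$ implies $W\boxplus U\succeq V\boxplus U$.

*Check nodes preserve unimodality.* By mixing, it suffices to treat $U_{T_1}\boxplus U_{T_2}$ with $0<T_1,T_2<\infty$. A channel is unimodal exactly when $r$ has a non-increasing density on $(0,\infty)$, with atoms allowed at $0$ and $\infty$. Under $U_T$, the variable $r$ is uniform on $[0,\sinh(T/2)]$.

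The variable $\xi=-\ln\theta$ is additive at a check node, and

$$|dr/d\xi|=e^{\xi/2}(2\sinh\xi)^{-3/2}.$$

Under $U_{T_j}$, the density of $\xi$ is proportional to this function on $[c_j,\infty)$, where $c_j=-\ln\tanh(T_j/2)$. Convolve the two densities and divide by $|dr/d\xi|$. The output density of $r$, at the point where $\xi=s$, is then zero for $s\le c_1+c_2$. For larger $s$ it is proportional to

$$I(s)=\int_{c_1}^{s-c_2}\big(\coth\xi+\coth(s-\xi)\big)^{3/2}d\xi .$$

Since $r$ decreases with $s$, we must show that $I'(s)\ge0$.

Put $A=\coth s$ and $B=\coth c_2$, so that $1<A<B$. With $w=\coth(s-\xi)$, the bracket in the integrand equals $(w^2-1)/(w-A)$. Differentiating $I$ and enlarging the range of $w$ to $(A,B)$ gives

$$I'(s)\ge\Big(\frac{B^2-1}{B-A}\Big)^{3/2}-\frac32\int_A^B\sqrt{\frac{w^2-1}{w-A}}\,dw .$$

On this range $\sqrt{w^2-1}\le(w/B)\sqrt{B^2-1}$, so the subtracted term is at most $\sqrt{(B^2-1)(B-A)}\,(B+2A)/B$. It remains to observe that

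$$\frac{(B-A)^2(B+2A)}B=B^2-3A^2+\frac{2A^3}B\le B^2-A^2\le B^2-1 .$$

Hence $I'(s)\ge0$.

*Conclusion.* Let $W$ be the mixture of the parallel Gaussian channels. We have $G_{\nu_\gamma}\succeq W$, and punctured bits see the same channel $G_0$ in both systems. By induction over the operations of density evolution, the bit channel obtained from $G_{\nu_\gamma}$ dominates the one obtained from $W$. Dividing (4) by $2T$ and letting $T\to0$ compares their error probabilities. ∎

## REFERENCES

[1] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. American Mathematical Society*, vol. 6, pp. 170–176, 1955.

[2] Z. W. Birnbaum, "On random variables with comparable peakedness," *Annals of Mathematical Statistics*, vol. 19, pp. 76–81, 1948.

[3] K. Brueninghaus et al., "Link performance models for system level simulations of broadband radio access systems," *Proc. IEEE PIMRC*, pp. 2306–2311, 2005.

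[4] A. Conti, D. Panchenko, S. Sidenko and V. Tralli, "Log-concavity property of the error probability with application to local bounds for wireless communications," *IEEE Trans. on Information Theory*, vol. 55, pp. 2766–2775, 2009.

[5] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[6] Y. Geng, C. Nair, S. Shamai and Z. V. Wang, "On broadcast channels with binary inputs and symmetric outputs," arXiv:1001.2062.

[7] H. Hassani, S. Kudekar, M. Mondelli and R. Urbanke, "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208, December 2026.

[8] J. Hązła, A. Samorodnitsky and O. Sberlo, "On codes decoding a constant fraction of errors on the BSC," *Proc. ACM Symposium on Theory of Computing*, 2021.

[9] A. Khandekar, *Graph-based Codes and Iterative Decoding*, Ph.D. dissertation, California Institute of Technology, 2002.

[10] J. Körner and K. Marton, "Comparison of two noisy channels," *Topics in Information Theory* (Keszthely, 1975), pp. 411–423.

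[11] R. Liu, P. Spasojević and E. Soljanin, "Reliable channel regions for good binary codes transmitted over parallel channels," *IEEE Trans. on Information Theory*, vol. 52, pp. 1405–1424, 2006.

[12] S. Loyka, V. Kostina and F. Gagnon, "On convexity of error rates in digital communications," arXiv:1304.8102, 2013.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, vol. 34, pp. 335–343, 1973.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[15] I. Sason and I. Goldenberg, "Coding for parallel channels: Gallager bounds and applications to repeat-accumulate codes," arXiv:cs/0609099, 2006. Full version: arXiv:cs/0607002.
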